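# Sharp Large Deviations for High-Dimensional Adversarial Training: Exponents and Corrections to All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the distribution of the errors of an adversarially trained linear classifier when the sample size $n$ is proportional to the dimension $d$. For Gaussian covariates and ellipsoidal attacks, Tanner, Vilucchio, Loureiro and Krzakala gave self-consistent equations for the values at which these errors concentrate. We compute the probability of observing other values. On a window of fixed width around the typical value, each non-degenerate error has law
$$\sqrt{d/2\pi}\;e^{-dI(x)}\big(a_0(x)+a_1(x)/d+\cdots\big)\,\mathrm dx,$$
up to a *relative* error smaller than any prescribed power of $1/d$. The exponent and the prefactor come from an explicit action in nineteen scalar variables. The theorem holds for smooth convex non-increasing losses with a positive ridge penalty, for any label channel, and for data, attack and defence matrices that need not commute. It yields exact equivalents for exponentially small tail probabilities, Edgeworth expansions of every order, and all the finite-size corrections to the mean errors.

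## 1 INTRODUCTION

Adversarial training fits a classifier to worst-case perturbations of its training set (Madry et al., 2018). The robust error of the result is random, because the training set is. A guarantee of robustness should therefore say how often training produces a classifier worse than the typical one.

For linear models the typical behaviour is well understood. Theorem 3.1 of Tanner et al. (2024) states that the clean, boundary and adversarial errors concentrate at values determined by eight scalar equations. It does not give the probability of a deviation or the correction due to finite dimension.

We compute both. Our **main contributions** are the following.

- We find the exact exponent $I(x)$ of the probability that an error is near $x$, on a window whose width does not shrink with $d$. The equations of Tanner et al. describe the zero of $I$.
- We find the prefactor, and prove a complete expansion in $1/d$ with relative error bounds. It is uniform from the centre of the distribution to exponentially small probabilities, and holds on intervals of any polynomially small length.
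- We deduce sharp tail formulas, Edgeworth expansions of every order, and an expansion of the mean error whose first correction is $O(1/d)$.
- We verify the non-degeneracy condition of the theorem for all three errors in the probit Block Feature Model with macroscopic blocks.

Section 2 specifies the model. Section 3 states the main theorem, and Section 4 gives its consequences and limitations. All proofs are in the Supplementary Materials.

### Related works

**Adversarial attacks —** Limiting errors of adversarially trained linear classifiers were obtained by Javanmard and Soltanolkotabi (2020), Taheri et al. (2020) and Tanner et al. (2024). Vilucchio et al. (2024) treat further attack and regularisation norms. Hassani and Javanmard (2022) study random features, and Sabelli (2026) studies stochastic gradient dynamics. These results describe typical values.

**Exact asymptotics —** Gordon's comparison (Gordon, 1988; Thrampoulidis et al., 2015) gives upper bounds on deviation probabilities, with constants that are not sharp (Miolane and Montanari, 2021; Loureiro et al., 2021). Kac–Rice methods describe the critical points of non-adversarial empirical risks on the logarithmic scale (Maillard et al., 2020) and give exponential deviation bounds (Asgari et al., 2025). Louart (2026) proves a central limit theorem for linear functionals of regularised estimators, centred at their expectation, with rate $n^{-1/4}$ up to logarithms and for non-Gaussian data. We know of no tail formula with vanishing relative error, and no expansion to all orders, for a non-quadratic loss in the proportional regime. This includes ridge logistic regression without attacks.

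**Origin of the methods —** The closest work in technique is Panahi (2026). He shows by interpolation that the zeros of two Gaussian fields with matching covariances have the same law, and applies this to a perturbed training dynamics. He also proposes, without proof, to remove the perturbation by making a parameter imaginary. Appendix B adapts his interpolation to our minimisation problem, and Appendix D justifies an imaginary shift for that problem.

Appendix C follows the saddlepoint method for finite-dimensional estimating equations (Daniels, 1954; Skovgaard, 1990; Almudevar et al., 2000). The idea of solving self-consistent equations through a convex problem in a Hilbert space comes from Montanari et al. (2019) and Bellec and Koriyama (2023).

## 2 SETTING SPECIFICATION

We use the model of Tanner et al. (2024). There are $n=\alpha d$ independent samples, with $\boldsymbol x_i\sim\mathcal N(0,\Sigma_x)$ and labels $y_i\in\{\pm1\}$ drawn from an arbitrary channel $\mathbb P(y\mid\theta_0^\top\boldsymbol x_i/\sqrt d)$. After rescaling the channel we may assume $\theta_0^\top\Sigma_x\theta_0=d$.

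### 2.1 Empirical Risk Minimisation

For a non-increasing loss $g$, training against perturbations with $\|\delta\|_{\Sigma_\delta^{-1}}\le\varepsilon_t$ gives
$$\hat\theta=\arg\min_\theta\ \sum_{i=1}^n g\Big(\frac{y_i\theta^\top\boldsymbol x_i-\varepsilon_t\sqrt{\theta^\top\Sigma_\delta\theta}}{\sqrt d}\Big)+\frac\lambda2\|\theta\|_2^2 .$$
At test time the attacker is constrained by $\|\delta\|_{\Sigma_\upsilon^{-1}}\le\varepsilon_g$.

We work in whitened coordinates. Write $\varepsilon=\varepsilon_t$ and
$$\hat w=\Sigma_x^{1/2}\hat\theta/\sqrt d,\qquad e=\Sigma_x^{1/2}\theta_0/\sqrt d,\qquad \Pi=\mathrm{Id}-ee^\top,$$
$$R=\lambda\Sigma_x^{-1},\qquad D=\Sigma_x^{-1/2}\Sigma_\delta\Sigma_x^{-1/2},\qquad U=\Sigma_x^{-1/2}\Sigma_\upsilon\Sigma_x^{-1/2}.$$
Let $\bar x_i=y_i\Sigma_x^{-1/2}\boldsymbol x_i$ and $s_i=e\cdot\bar x_i$. Then $|s_i|$ is half-normal, and $\Pi\bar x_i\sim\mathcal N(0,\Pi)$ is independent of $s_i$. We write $\|w\|_D^2=w^\top Dw$.

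### 2.2 Error Metrics

The *overlaps* of a vector $w$ are
$$(m,q,P,A)=(e\cdot w,\ |w|^2,\ w^\top Dw,\ w^\top Uw).$$
With $\Phi$ the standard normal distribution function, the adversarial error is
$$E_{\rm adv}=\mathbb E_s\,\Phi\Big(\frac{\varepsilon_g\sqrt A-ms}{\sqrt{q-m^2}}\Big).$$
The clean error $E_{\rm gen}$ is the case $\varepsilon_g=0$, and $E_{\rm bnd}=E_{\rm adv}-E_{\rm gen}$.

We study a general observable $X=\Psi(m,q,P,A)$ of the overlaps of $\hat w$. We require that $\Psi$ and each of its derivatives be bounded, uniformly in $d$, on compact subsets of $\{q>m^2,\ P>0,\ A>0\}$. The three errors have this property.

## 3 MAIN TECHNICAL RESULTS: SHARP ASYMPTOTICS

**Assumptions.** Fix a constant $C_0$.

- **(A1)** The ratio $\alpha$ and the eigenvalues of $R,D,U$ lie in $[1/C_0,C_0]$, and $\varepsilon_g\le C_0$.
- **(A2)** The loss $g$ is fixed, smooth, convex, non-increasing and bounded below. It satisfies $g'(0)<0$, and $g^{(k)}$ is bounded for each $k\ge2$.
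- **(A3)** $0\le\varepsilon\le\varepsilon_c-1/C_0$, where $\varepsilon_c^2=(\mathbb Es)^2\,e^\top D^{-1}e+\frac1n\operatorname{tr}(\Pi D^{-1})$.

The logistic loss satisfies (A2). The matrices need not commute, and their spectra need not converge.

Assumption (A3) excludes a trivial phase. Indeed $\hat w=0$ exactly when $\|n^{-1}\sum_i\bar x_i\|_{D^{-1}}\le\varepsilon$, and this norm concentrates at $\varepsilon_c$.

**The self-consistent equations.** For $\beta=(m,q,V,P,A,\hat m,\hat q,\hat V,\hat P)$ put
$$r=\sqrt{q-m^2},\qquad p=\sqrt{\hat q},\qquad \Lambda=R+\hat V\,\mathrm{Id}+\hat PD .$$
Let $f_V(t)$ be the solution $f$ of $f=-g'(t+Vf)$. Draw $\xi_i\sim\mathcal N(0,1)$ and $h\sim\mathcal N(0,\Pi/d)$, independently of each other and of the $s_i$, and set
$$u_{\beta,i}=f_V(ms_i+r\xi_i-\varepsilon\sqrt P),\qquad w_\beta=\Lambda^{-1}(\hat me+ph).$$
We give $\mathbb R^d$ its usual inner product and $\mathbb R^n$ the inner product $\langle u,u'\rangle=d^{-1}\sum_iu_iu_i'$. Define three vectors in $\mathbb R^9$:
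$$\begin{aligned}
\mathcal T(w,u)&=\big(\langle s,u\rangle,\ |u|^2,\ -\langle\xi,u\rangle,\ \varepsilon\langle1,u\rangle,\ \langle e,w\rangle,\ |w|^2,\ \langle h,w\rangle,\ \langle w,Dw\rangle,\ \langle w,Uw\rangle\big),\\
\ell(\beta)&=\big(\hat m-m\hat V,\ \hat q,\ r\hat V,\ \sqrt P\hat P,\ m,\ q,\ pV,\ P,\ A\big),\\
b(\beta)&=(0,0,p,0,0,0,-r,0,0).
\end{aligned}$$
Let $T_d(\beta)=\mathcal T(w_\beta,u_\beta)$ and $T=\mathbb ET_d$. The self-consistent equations are
$$\ell(\beta)=T(\beta).\tag{1}$$
After Gaussian integration by parts, these are the equations of Tanner et al. in trace form, together with their formula for $A$. There are two differences. The projection $\Pi$ changes normalised traces by $O(1/d)$, and their equation for $\hat P$ is printed with another constant factor.

**Proposition 3.1.** *Under (A1)–(A3), for large $d$, equation (1) has exactly one solution $\beta_*$ with $r,p,P>0$ and $V,\hat V,\hat P\ge0$. Uniformly in $d$, this solution is bounded, its $r,p,P,V$ are bounded away from zero, and $J=\nabla(\ell-T)(\beta_*)$ has a bounded inverse. With $x_*=\Psi(\beta_*)$, for every $t>0$,*
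$$\mathbb P(|X-x_*|>t)\le C_te^{-c_td}.\tag{2}$$

**The action.** For small $\mu\in\mathbb R^9$ define
$$K(\beta,\mu)=\frac1d\log\mathbb E\,e^{d\mu\cdot(T_d(\beta)-\ell(\beta))}.$$
This function is explicit. With $f=f_V(ms+r\xi-\varepsilon\sqrt P)$,
$$\begin{aligned}
K={}&\alpha\log\mathbb E_{s,\xi}\,e^{f(\mu_1s+\mu_2f-\mu_3\xi+\varepsilon\mu_4)}-\mu\cdot\ell(\beta)\\
&+\mu_5\,e\cdot\bar w+\bar w^\top\Xi\bar w+\tfrac12l^\top(\mathrm{Id}-2Q)^{-1}l-\tfrac1{2d}\log\det(\mathrm{Id}-2Q),
\end{aligned}\tag{3}$$
where
$$\bar w=\hat m\Lambda^{-1}e,\qquad \Xi=\mu_6\mathrm{Id}+\mu_8D+\mu_9U,$$
$$l=\Pi\big(p\Lambda^{-1}(\mu_5e+2\Xi\bar w)+\mu_7\bar w\big),\qquad Q=\Pi\big(p^2\Lambda^{-1}\Xi\Lambda^{-1}+\mu_7p\Lambda^{-1}\big)\Pi .$$
We write $\mathbb E_{\beta,\mu}$ for expectation under the tilted law proportional to $e^{d\mu\cdot T_d(\beta)}\,\mathrm d\mathbb P$. The action at level $x$ is
$$\mathcal S_x(\beta,\mu,\zeta)=\zeta\,(\Psi(\beta)-x)+K(\beta,\mu)-\tfrac12\big(\mu\cdot b(\beta)\big)^2 .\tag{4}$$
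Finally, evaluating everything at $\beta_*$, let
$$\Gamma=d\operatorname{Cov}(T_d),\qquad j=J^{-\top}\nabla\Psi,\qquad \bar\sigma^2=j^\top\Gamma j,\qquad \sigma^2=\bar\sigma^2-(j\cdot b)^2 .$$
The last assumption excludes degenerate observables, such as constants.

- **(A4)** $\bar\sigma^2\ge1/C_0$.

**Theorem 3.2.** *Assume (A1)–(A4). There is $\delta>0$, independent of $d$, such that the following holds for large $d$.*

*We have $\sigma^2\ge\delta$. For $|x-x_*|\le\delta$, the action $\mathcal S_x$ has a unique critical point $(\beta_x,\mu_x,\zeta_x)$ in a neighbourhood of $(\beta_*,0,0)$ of fixed radius. Put*
$$I(x)=-\mathcal S_x(\beta_x,\mu_x,\zeta_x).$$
*Then $I$ is strongly convex, with $I(x_*)=I'(x_*)=0$ and $I''(x_*)=\sigma^{-2}$.*

*There are smooth functions $a_0,a_1,\dots$ such that, for every $N\ge1$ and uniformly over intervals $B\subset[x_*-\delta,x_*+\delta]$ of length at least $d^{-N}$,*
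$$\mathbb P(X\in B)=\big(1+O(d^{-N})\big)\sqrt{\frac d{2\pi}}\int_Be^{-dI(x)}\sum_{k<N}\frac{a_k(x)}{d^k}\,\mathrm dx .\tag{5}$$
*The functions $I$ and $a_k$, and each of their derivatives, are bounded uniformly in $d$. The leading coefficient is bounded away from zero and equals*
$$a_0(x)=\frac{\big|\det\big(\nabla\ell-\mathbb E_{\beta,\mu}\nabla T_d+(\mu\cdot b)\nabla b\big)\big|}{|\det\nabla^2\mathcal S_x|^{1/2}}\quad\text{at }(\beta_x,\mu_x,\zeta_x).\tag{6}$$

Like $\beta_*$, the functions $I$ and $a_k$ are computed from the matrices at the given dimension. The proof gives a finite recipe for each $a_k$, in (20) and (24). Its only inputs are two-dimensional integrals, normalised traces and quadratic forms in $e$, as in (3).

At $x=x_*$ we have $\mu=0$ and $\zeta=0$, and the critical point equations reduce to (1). At other levels the multipliers $\mu$ tilt the laws of the margins and of the weights.

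The first two terms of (4) form the action of Gordon's auxiliary problem. That problem has the correct typical value, but its variance is $\bar\sigma^2/d$ rather than $\sigma^2/d$. The last term of (4) supplies the correction.

The proof has three stages. We first add one Gaussian scalar to the training problem, and show that its solution then has the law of the auxiliary solution up to an exponentially small error. We next expand the auxiliary law by stationary phase. We finally remove the added scalar. This amounts to solving a heat equation backwards, which an a priori analytic bound makes stable.

## 4 TAIL PROBABILITIES AND FINITE-SIZE CORRECTIONS

### 4.1 Non-Degeneracy

In the Block Feature Model, $\Sigma_x,\Sigma_\delta,\Sigma_\upsilon$ are scalar on each block of a common partition of the coordinates. The probit channel is $y=\operatorname{sign}(\theta_0^\top\boldsymbol x/\sqrt d+\tau Z)$, with $Z$ standard normal and $\tau\ge0$ fixed.

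**Proposition 4.1.** *Under (A1)–(A3), at $\beta_*$,*
$$\tfrac1d\big\|\partial_q\Psi\,\mathrm{Id}+\partial_P\Psi\,D+\partial_A\Psi\,U\big\|_F^2\le C(\bar\sigma^2+1/d).\tag{7}$$
*For the probit channel and large $d$, assumption (A4) holds with a suitable constant in each of these cases:*

- *$X=E_{\rm gen}$, for arbitrary matrices;*
- *$X=E_{\rm adv}$, in the Block Feature Model with blocks of size at least $d/C_0$;*
- *$X=E_{\rm bnd}$, in the same model with $\varepsilon_g\ge1/C_0$.*

### 4.2 Expansions

**Corollary 4.2.** *Let $X$ be one of the three errors and assume (A1)–(A4). There is $\delta'>0$ such that, for every $N\ge1$, the following expansions hold with bounded coefficients determined by $I$ and the $a_k$.*

*(i) For fixed $t\in(0,\delta']$ and $x=x_*+t$,*
$$\mathbb P(X\ge x)=\frac{e^{-dI(x)}}{\sqrt{2\pi d}}\Big(\frac{a_0(x)}{I'(x)}+\sum_{1\le k<N}\frac{c_k(x)}{d^k}+O(d^{-N})\Big).$$
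*The same holds for the lower tail at $x_*-t$, with $|I'|$ in place of $I'$.*

*(ii) There are polynomials $H_k$ such that*
$$\sup_t\Big|\mathbb P\Big(\frac{\sqrt d\,(X-x_*)}\sigma\le t\Big)-\Phi(t)-\Phi'(t)\sum_{1\le k<N}\frac{H_k(t)}{d^{k/2}}\Big|=O(d^{-N/2}).$$

*(iii) $\mathbb EX=x_*+\sum_{1\le k<N}e_kd^{-k}+O(d^{-N})$, and $\operatorname{Var}X=\sigma^2/d+O(d^{-2})$.*

Part (i) is the analogue for adversarial training of the theorem of Bahadur and Ranga Rao (1960). The case $N=1$ of (ii) is a Berry–Esseen bound of order $d^{-1/2}$, centred at the solution of the self-consistent equations.

**Limitations.** Tanner et al. state their limit for general convex non-increasing losses and $\lambda\ge0$. Our sharper conclusion needs a smooth loss and a positive ridge penalty, so it does not cover the hinge loss or $\lambda=0$. Assumption (A1) also excludes power-law spectra. The window has fixed but unspecified width, and outside it we prove only (2).

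# Supplementary Materials

Appendix A embeds the training problem and the auxiliary problem in one family of saddle point problems, and studies (1). Appendix B compares their laws and completes the proof of Proposition 3.1. Appendix C expands the auxiliary law. Appendix D proves Theorem 3.2, and Appendix E proves the results of Section 4.

## A THE SADDLE POINT PROBLEMS

### A.1 Notations and Definitions

Throughout, $d$ is large. Positive constants $c,C$ depend only on $C_0$, $g$ and the bounds on $\Psi$. Multiplicative constants may also depend on an order of expansion or of differentiation. Radii of neighbourhoods and constants in exponents never do. The letter $Z$ denotes an independent standard normal variable.

We normalise $\inf g=0$ and let $L=\sup g''$. The conjugate $g^*$ is $1/L$-strongly convex, is infinite on $(0,\infty)$, and satisfies $g^*(0)=0$ and $g^*\ge-g(0)$. Put $2\kappa=\min(1/C_0,1/L)$ and $w_\perp=w-\langle e,w\rangle e$.

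The data define an operator $(Gw)_i=-\bar x_i\cdot w_\perp$. In orthonormal bases of $e^\perp$ and $\mathbb R^n$, the entries of $G$, $\xi$ and $h$ are independent $\mathcal N(0,1/d)$ variables, independent of $s$. Norms of, and derivatives in, these variables refer to those coordinates unless stated otherwise.

### A.2 Reformulation of the Problem

For an arbitrary $M=(G,z,\xi,h)$, with $z\in\mathbb R$, define on the cones $r\ge|w_\perp|$ and $p\ge|u|$
$$\begin{aligned}
\mathcal L_M(w,r;u,p)={}&\tfrac12\langle w,Rw\rangle+\varepsilon\|w\|_D\langle1,u\rangle-\langle e,w\rangle\langle s,u\rangle-\langle1,g^*(-u)\rangle\\
&+\tfrac\kappa2\big(r^2-|w_\perp|^2-p^2+|u|^2\big)\\
&+\langle u,Gw\rangle+zrp-r\langle\xi,u\rangle-p\langle h,w\rangle .
\end{aligned}$$
This is finite only for $u\ge0$, and its last line is bilinear. Hence it is $\kappa$-strongly convex in $(w,r)$ and $\kappa$-strongly concave in $(u,p)$. The subdifferential operator of a closed saddle function is maximal monotone (Rockafellar, 1970), and here it is strongly monotone. So there is a unique saddle point $\Theta(M)=(w,r,u,p)$.

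Let $\mathcal H_M(w,u)$ be $\mathcal L_M(w,|w_\perp|;u,|u|)$ with the $g^*$ term deleted, and set
$$r^\dagger=\kappa r+zp-\langle\xi,u\rangle,\qquad p^\dagger=\kappa p-zr+\langle h,w\rangle .$$

**Lemma A.1.**

*(a) $|\Theta(M)|\le C$ and $|\Theta(M)-\Theta(M^\circ)|\le C|M-M^\circ|$.*

*(b) Let $u^\circ$ come from the saddle point with $\xi$ replaced by $0$, and $w^\circ$ from the saddle point with $h$ replaced by $0$. Then*
$$\langle\xi,u\rangle\le|\langle\xi,u^\circ\rangle|+C|\xi||\langle\xi,u^\circ\rangle|^{1/2},\qquad -\langle h,w\rangle\le|\langle h,w^\circ\rangle|+C|h||\langle h,w^\circ\rangle|^{1/2}.$$

*(c) A point with $r,p,r^\dagger,p^\dagger>0$ is the saddle point if and only if $r=|w_\perp|$, $p=|u|$ and, for some $v$,*
$$\nabla_w\mathcal H_M=0,\qquad v+\nabla_u\mathcal H_M=0,\qquad u=-g'(v).\tag{8}$$

*(d) The $w$-component of $\Theta(G,0,0,0)$ is $\hat w$.*

*Proof.* Strong convexity and concavity give
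$$\tfrac\kappa2|\Theta|^2\le\mathcal L_M(0,0;u,p)-\mathcal L_M(w,r;0,0)\le\alpha g(0).$$
Now test each of two saddle points against the other and add the inequalities. With the bilinear form $\mathsf b=\mathcal L_M-\mathcal L_{M^\circ}$, we get
$$\kappa|\Theta-\Theta^\circ|^2\le\mathsf b(w^\circ,r^\circ;u,p)-\mathsf b(w,r;u^\circ,p^\circ).$$
The right side is at most $C|M-M^\circ||\Theta-\Theta^\circ|$, which proves (a).

If only $\xi$ is replaced by $0$, the right side equals $-r^\circ\langle\xi,u\rangle+r\langle\xi,u^\circ\rangle$. So either $\langle\xi,u\rangle\le0$, or $|u-u^\circ|^2\le C|\langle\xi,u^\circ\rangle|$. This proves the first bound in (b). The second is proved in the same way.

For (c), note that $\partial_r\mathcal L_M=r^\dagger$ and $\partial_p\mathcal L_M=-p^\dagger$. At a saddle point with $r^\dagger,p^\dagger>0$, both cone constraints are therefore tight, and (8) is the first-order condition. Conversely, suppose the constraints are tight and (8) holds. Freeze $r^\dagger$ and $p^\dagger$. The point is stationary for the convex function $\mathcal L_M-r^\dagger(r-|w_\perp|)$ of $(w,r)$, and for the concave function $\mathcal L_M+p^\dagger(p-|u|)$ of $(u,p)$. It is thus the saddle point.

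In (d), optimising in $r,p$ makes the constraints tight. Maximising in $u$ then gives the training objective divided by $d$. ∎

We record a direct computation. If $G=0$ and $\mathcal T(w,u)=\ell(\beta)-zb(\beta)$, then, with the coefficients read from $\beta$,
$$\begin{gathered}
\nabla_w\mathcal H_M=\Lambda w-\hat me-ph,\qquad -\nabla_u\mathcal H_M=ms+r\xi-\varepsilon\sqrt P+Vu,\\
r^\dagger=r(\kappa+\hat V),\qquad p^\dagger=p(\kappa+V).
\end{gathered}\tag{9}$$
Also, $\ell$ has an explicit smooth inverse on the region $r,p,P>0$.

### A.3 The Fixed Point Equations

We prove Proposition 3.1 except for (2). Replace $\mathbb R^d$ by $L^2(\operatorname{law}(h);\mathbb R^d)$ and $\mathbb R^n$ by $L^2(\alpha\operatorname{law}(s,\xi))$. Regard $e,h$ and $1,s,\xi$ as fixed vectors of these spaces, and take $G=0$, $z=0$. Lemma A.1(a)–(c) and (9) hold with the same proofs, and now $T(\beta)=\mathcal T(w_\beta,u_\beta)$.

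**Existence.** By uniqueness, $u^\circ$ in Lemma A.1(b) is even in $\xi$, and $w^\circ$ is even in $h$. Hence $\langle\xi,u\rangle\le0\le\langle h,w\rangle$, and both cone constraints are tight. The optimality conditions are
$$Rw+\varepsilon\langle1,u\rangle\nu_1+|\langle\xi,u\rangle|\nu_2=\langle s,u\rangle e+ph,\tag{10}$$
$$u=-g'(v),\qquad v=\langle e,w\rangle s+r\xi-\varepsilon\|w\|_D+\langle h,w\rangle\nu_3 ,$$
where $\nu_1,\nu_2,\nu_3$ are subgradients of $\|w\|_D$, $|w_\perp|$ and $|u|$. We bound $p$, $|w|$ and $r$ from below in turn.

Pairing (10) with $w$ gives $|w|\le Cp$. Put $g_0=-g'(0)$. Since $|v|\le C|w|$, we have $|u-g_01|\le C|w|$. Therefore $\sqrt\alpha g_0\le Cp$, so $p\ge c$.

Substituting $u=g_01+O(|w|)$ in (10) gives
$$\varepsilon\nu_1=(\mathbb Es)e+h/\sqrt\alpha+O(|w|).$$
Since $\|\nu_1\|_{D^{-1}}\le1$, we get $\varepsilon\ge\varepsilon_c-C|w|$. By (A3), $|w|\ge c$.

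Let $(m,q,P,A)$ be the overlaps of $w$, and put $V=\langle h,w\rangle/p$ and $\hat P=\varepsilon\langle1,u\rangle/\sqrt P$. Then $u=f_V(ms+r\xi-\varepsilon\sqrt P)$. As $f_V$ is $L$-Lipschitz, $|\langle\xi,u\rangle|\le\alpha Lr$. Pair (10) with $h$, which is orthogonal to all constant vectors:
$$p|h|^2=\langle h,(R+\hat PD)w_\perp\rangle+|\langle\xi,u\rangle|\langle h,\nu_2\rangle\le Cr .$$
Thus $r\ge c$.

It follows that $\beta_*=\ell^{-1}(\mathcal T(w,u))$ is well defined and bounded. By (8) and (9), $(w,u)=(w_{\beta_*},u_{\beta_*})$, so $\beta_*$ solves (1). Moreover $V=\operatorname{tr}(\Pi\Lambda^{-1})/d\ge c$.

**Uniqueness.** By (9) and Lemma A.1(c), any admissible solution $\beta$ makes $(w_\beta,r,u_\beta,p)$ the saddle point. This determines $\ell(\beta)$, and hence $\beta$.

**Stability.** Take $\beta$ near $\beta_*$, and let $\eta=|\ell(\beta)-T(\beta)|$ and $\beta'=\ell^{-1}(T(\beta))$. Then $|\beta'-\beta|\le C\eta$. Put $v_\beta=ms+r\xi-\varepsilon\sqrt P+Vu_\beta$. Applying (9) with $\beta'$ gives
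$$|\nabla_w\mathcal H(w_\beta,u_\beta)|+|v_\beta+\nabla_u\mathcal H(w_\beta,u_\beta)|\le C\eta .$$
Both expressions vanish at $\beta_*$.

The pairs for $\beta$ and $\beta_*$ lie in $\{\langle h,w\rangle\ge0\}\times\{u\ge0,\ \langle\xi,u\rangle\le0\}$. On this set $\mathcal H$ is $2\kappa$-strongly convex in $w$ and concave in $u$. Writing $\Delta$ for differences between the two pairs,
$$\langle\Delta w,\Delta\nabla_w\mathcal H\rangle-\langle\Delta u,\Delta\nabla_u\mathcal H\rangle\ge2\kappa|\Delta w|^2,\qquad -\langle\Delta u,\Delta v\rangle\ge|\Delta u|^2/L .$$
Adding these gives $|\Delta w|+|\Delta u|\le C\eta$. Hence $|\beta'-\beta_*|\le C\eta$, and so $|\beta-\beta_*|\le C\eta$. Letting $\beta\to\beta_*$ proves $\|J^{-1}\|\le C$. ∎

### A.4 The Auxiliary Problem

We return to finite dimensions. Let $\mathcal B$ be a closed ball around $\beta_*$ of small constant radius. Call *average* a random field on $\mathcal B$ of the form
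$$Y(\beta)=\frac1d\sum_i\phi(s_i,\xi_i;\beta)+l_0(\beta)+l(\beta)\cdot h+h^\top Q(\beta)h .$$
Here $\phi$ and its derivatives in $(\xi,\beta)$ grow at most polynomially in $(s,\xi)$. The coefficients $l_0,l,Q$ and their derivatives are bounded in Euclidean or operator norm. All bounds are uniform in $d$. By (A2), the components of $T_d$ and their derivatives are averages.

**Lemma A.2.** *There is a constant $c_0>0$ with the following properties.*

*(a) Let $\mu$ be real with $|\mu|\le c_0$, let $\beta\in\mathcal B$, and let $Y$ be an average. Under $\mathbb E_{\beta,\mu}$, every moment of $\sqrt d\,\sup_{\mathcal B}|Y-\mathbb E_{\beta,\mu}Y|$ is bounded. The mean $\mathbb E_{\beta,\mu}Y$ is bounded and Lipschitz in $(\beta,\mu)$.*

*(b) For complex $|\mu|\le c_0$, the function $K$ is holomorphic in $\mu$, and each of its derivatives is bounded. This remains true if the entries of $\nabla T_d$ are appended to $T_d$, with multipliers of their own.*

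*(c) For every $\eta>0$, $\mathbb P(\|T_d-T\|_{C^1(\mathcal B)}>\eta)\le C_\eta e^{-c_\eta d}$.*

*Proof.* The summands of $T_d$ and $\nabla T_d$ are bounded by $C(1+s^2+\xi^2)$. For small $c_0$, the two-dimensional integral in (3) is therefore within $1/2$ of $1$ and can be differentiated under the integral sign. Also $\|2Q\|\le1/2$. This proves (b).

Under a real tilt the pairs $(s_i,\xi_i)$ remain independent, identically distributed and uniformly sub-Gaussian. The vector $h$ remains Gaussian, with bounded mean and covariance at most $2\,\mathrm{Id}/d$. The claims about the mean follow by differentiation. Rosenthal's inequality and the moment bounds for Gaussian quadratic forms give the moment estimate pointwise, for $Y$ and its derivatives. Sobolev embedding gives it for the supremum.

For (c), truncate the summands at a large constant value of $s^2+\xi^2$. Bernstein's inequality, applied to the quadratic envelope, controls the discarded part. The remaining summands and their gradients are bounded and Lipschitz in $\beta$, so Hoeffding's inequality on a finite net applies. The terms in $h$ are Lipschitz in $\beta$ on $\{|h|\le2\}$, and are handled on the same net by the Gaussian tail bound and the Hanson–Wright inequality. ∎

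Define the random map
$$F(\beta)=\ell(\beta)-T_d(\beta)-zb(\beta).$$
Choose $\mathcal B$ so small that, on it, $\|J^{-1}\nabla(\ell-T)-\mathrm{Id}\|\le1/4$, $V>0$, $\hat V>-\kappa$ and $\Lambda\succeq\kappa$. One more condition on its radius is imposed in Appendix C.1.

Let $\mathcal G=\{\|T_d-T\|_{C^1(\mathcal B)}<\eta_0\}$, with $\eta_0$ a small constant. On $\mathcal G$, for small $|z|$, we have $\|J^{-1}\nabla F-\mathrm{Id}\|\le1/2$. So $F$ is a bi-Lipschitz diffeomorphism onto its image. By the contraction principle it has a unique zero $\hat\beta$, which lies in the ball of half the radius and satisfies
$$|\hat\beta-\beta_*|\le C(\|T_d-T\|_\infty+|z|).\tag{11}$$
By (9) and Lemma A.1(c), on $\mathcal G$,
$$\Theta(0,z,\xi,h)=\big(w_{\hat\beta},\,r(\hat\beta),\,u_{\hat\beta},\,p(\hat\beta)\big),\tag{12}$$
and the overlaps of $w_{\hat\beta}$ are the corresponding components of $\hat\beta$.

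**Lemma A.3.** *At $\beta_*$, for $a\in\mathbb R^4$, the function $\phi_a=f\,(a_1s+a_2f-a_3\xi+a_4)$ satisfies $\mathbb E\operatorname{Var}(\phi_a\mid s)\ge c|a|^2$.*

*Proof.* Since $|s|$ is half-normal, the left side is at least $\mathbb E_Z\min_\pm\operatorname{Var}_\xi\phi_a(\pm Z,\xi)$. This expression does not involve the channel. It is continuous in $a$ and in $(m,r,V,P,\varepsilon)$, and the latter range over a compact set with $r>0$. So it suffices to show that it vanishes only at $a=0$.

If it vanishes, then $\phi_a(s,\cdot)$ is constant for at least two values of $s$. For $t>0$,
$$0\le tf_V(t)\le-tg'(t)\le2g(t/2),$$
which tends to $0$ as $t\to\infty$. The constant is therefore zero, and $a_1s+a_2f-a_3\xi+a_4=0$ wherever $f>0$.

The function $f_V$ is smooth, non-increasing, not identically zero, and tends to $0$ at $+\infty$. It cannot be affine on $\{f_V>0\}$. Hence $a_2=0$, and then $a_3=0$. The two values of $s$ give $a_1=a_4=0$. ∎

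## B COMPARISON WITH THE AUXILIARY PROBLEM

### B.1 Interpolation

**Proposition B.1.** *For $|z_0|\le c$, the laws of $\Theta(G,z_0+Z/\sqrt d,0,0)$ and $\Theta(0,z_0,\xi,h)$ are within $Ce^{-cd}$ in total variation.*

*Proof.* We condition on $s$. By Lemma A.2(c) and Markov's inequality, we may assume $\mathbb P(\mathcal G\mid s)\ge1/2$.

**Step 1: a differential identity.** Let $\mathcal O$ be the open set of $M$ whose saddle point has $r,p,r^\dagger,p^\dagger>0$. At such a point,
$$\nabla^2_{ww}\mathcal H_M\succeq R-\kappa\succeq\kappa,\qquad \nabla^2_{uu}\mathcal H_M\preceq\kappa .$$
Indeed, the norms $|w_\perp|$ and $|u|$ contribute orthogonal projections with coefficients $r^\dagger/r-\kappa$ and $\kappa-p^\dagger/p$.

View (8) as a system in $(w,v)$. A null vector $(w',v')$ of its Jacobian, with $u'=-g''(v)v'$, satisfies
$$0=\langle w',\nabla^2_{ww}\mathcal H_Mw'\rangle-\langle u',v'\rangle-\langle u',\nabla^2_{uu}\mathcal H_Mu'\rangle\ge\kappa(|w'|^2+|u'|^2).$$
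So $w'=u'=0$, and then $v'=0$. By the implicit function theorem and Lemma A.1(c), $\Theta$ is smooth on $\mathcal O$.

Write $\mathcal H_M=\mathcal H_0+\sum_aM_a\phi_a$ in orthonormal coordinates. Let $\epsilon_a=1$ for the coordinates of $(G,z)$ and $\epsilon_a=-1$ for those of $(\xi,h)$. Then
$$\sum_a\epsilon_a\phi_a(w,u)\phi_a(w',u')=\big(|w_\perp||w'_\perp|-\langle w_\perp,w'_\perp\rangle\big)\big(|u||u'|-\langle u,u'\rangle\big).$$
The right side vanishes to fourth order on the diagonal. Hence
$$\sum_a\epsilon_a\nabla\phi_a\otimes\nabla\phi_a=0,\qquad\sum_a\epsilon_a\nabla^2\phi_a\otimes\nabla\phi_a=0 .$$
Let $\psi$ be smooth, and differentiate (8) twice in $M_a$. This expresses $\partial_a^2(\psi\circ\Theta)$ as a linear function of $\nabla\phi_a\otimes\nabla\phi_a$ and $\nabla^2\phi_a\otimes\nabla\phi_a$, with coefficients that do not depend on $a$. With $\square=\sum_a\epsilon_a\partial_a^2$, we conclude that
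$$\square(\psi\circ\Theta)=0\quad\text{on }\mathcal O.\tag{13}$$

**Step 2: localisation.** Under $\mathbb P_t$, let $M$ have mean $(0,z_0,0,0)$ and independent Gaussian coordinates. Their variance is $t/d$ for $(G,z)$ and $(1-t)/d$ for $(\xi,h)$. For $0<t<1$ the density $\varphi_t$ satisfies $\partial_t\varphi_t=\square\varphi_t/(2d)$.

The function $\mathsf m(t)=\mathbb E_t\min(r,p)$ is continuous. By (12), $\mathsf m(0)\ge3c_1$ for a constant $c_1>0$. Let $t_*\le1$ be maximal such that $\mathsf m\ge2c_1$ on $[0,t_*]$. For $t\le t_*$, each of the following events has $\mathbb P_t$-probability at least $1-Ce^{-cd}$:

- $\min(r,p)\ge c_1$, by Gaussian concentration and Lemma A.1(a);
- $|\xi|+|h|\le C$ and $|z|\max(r,p)\le\kappa c_1/4$, provided $|z_0|$ is small;
- $\langle\xi,u\rangle\le\kappa c_1/4$ and $-\langle h,w\rangle\le\kappa c_1/4$, by Lemma A.1(b), since $u^\circ$ is independent of $\xi$ and $w^\circ$ of $h$.

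On their intersection $\mathcal O'$ we have $r^\dagger,p^\dagger\ge\kappa c_1/2$. By Lemma A.1(a), a neighbourhood of $\mathcal O'$ of constant radius lies in $\mathcal O$. Mollifying the indicator of a smaller neighbourhood gives a smooth $\chi\in[0,1]$, supported in $\mathcal O$ and equal to $1$ near $\mathcal O'$. Its first two derivatives are bounded by a power of $d$.

**Step 3: integration.** Let $|\psi|\le1$. Testing (13) against $\chi\varphi_t$ gives
$$\frac{\mathrm d}{\mathrm dt}\int\chi\,\psi(\Theta)\varphi_t=-\frac1{2d}\int\psi(\Theta)\Big(\varphi_t\square\chi+2\sum_a\epsilon_a\partial_a\chi\,\partial_a\varphi_t\Big).$$
The integrand vanishes on $\mathcal O'$. By Cauchy–Schwarz, the right side is at most $d^C(t(1-t))^{-1/2}e^{-cd}$ in absolute value for $t\le t_*$. We integrate in $t$. The laws of $\Theta$ at times $0$ and $t_*$ are then within $Ce^{-cd}$ in total variation.

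In particular $\mathsf m(t_*)>2c_1$, which forces $t_*=1$. ∎

The event $|Z|/\sqrt d>\eta$ is exponentially unlikely for each fixed $\eta>0$, and $\Theta$ is Lipschitz in $z$. So Proposition B.1, Lemma A.2(c), (11) and (12) prove (2). This completes the proof of Proposition 3.1. They also give a constant $c_2>0$ such that, for small $|z|$,
$$\mathbb P\big(\min(r,p)\le c_2\text{ at }(G,z,0,0)\big)\le Ce^{-cd}.\tag{14}$$

### B.2 Regularity in the Added Scalar

Let $X_z$ be the observable evaluated at the $w$-component of $\Theta(G,z,0,0)$. Thus $X_0=X$. The next proof uses a Gaussian change of variables of the type studied by Ramer (1974).

**Lemma B.2.** *There are constants $L_0,c,C$ with the following property. For every Borel set $B$ there is an entire function $\mathcal P^\circ$ such that, for real $|t|\le c\sqrt d$ and all real $t'$,*
$$|\mathcal P^\circ(t)-\mathbb P(X_{t/\sqrt d}\in B)|\le Ce^{-cd},\qquad|\mathcal P^\circ(t+it')|\le\mathcal P^\circ(t)\,e^{L_0t'^2}.$$
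*Moreover, $e^{L_0t^2}\mathcal P^\circ(t)$ is log-convex on this interval, or identically zero.*

*Proof.* Fix $s$. Let $\mathcal A_z$ be the open set of $G$ for which $\min(r,p)>c_2$ at $(G,z,0,0)$. For small $|z|$, we have $r^\dagger,p^\dagger>0$ on this set. On $\mathcal A_0$ define
$$\mathsf n(G)=\frac u{|u|}\otimes\frac{w_\perp}{|w_\perp|},$$
using the saddle point at $z=0$. This map is $C$-Lipschitz. It factors through $(w,u)$, so its derivative has rank at most $n+d$ almost everywhere.

At a given $(w,u)$, the equations (8) for $(G,0,0,0)$ and for $(G-z\,\frac u{|u|}\otimes\frac{w_\perp}{|w_\perp|},z,0,0)$ are identical. By Lemma A.1(c), $G\mapsto G-z\mathsf n(G)$ is therefore a bijection from $\mathcal A_0$ to $\mathcal A_z$ that preserves the saddle point. It is bi-Lipschitz for small $|z|$.

Put $z=t/\sqrt d$ and $S=\nabla\mathsf n/\sqrt d$. The change of variables formula gives
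$$\mathbb P(X_z\in B,\ G\in\mathcal A_z)=\mathcal P^\circ(t):=\mathbb E\big[\mathbf 1\{X\in B,\ G\in\mathcal A_0\}\,\mathcal W(t)\big],$$
$$\mathcal W(t)=e^{t\sqrt d\langle G,\mathsf n\rangle-t^2/2}\det(\mathrm{Id}-tS).$$
The function $\mathcal P^\circ$ is entire, and (14) gives the first claim.

For real $|t|\le c\sqrt d$, we have $\mathcal W(t)>0$. The rank bound shows that $S_t=(\mathrm{Id}-tS)^{-1}S$ satisfies $\|S_t\|_F\le C$. Hence
$$(\log\mathcal W)''=-1-\operatorname{tr}S_t^2\ge-C .$$
Apply $\det H\le e^{\operatorname{tr}(H-\mathrm{Id})}$ to the positive semidefinite matrix $H=(\mathrm{Id}-it'S_t)^*(\mathrm{Id}-it'S_t)$. Since $S_t$ is real, this gives $|\det(\mathrm{Id}-it'S_t)|^2\le e^{t'^2\|S_t\|_F^2}$. Thus $|\mathcal W(t+it')|\le\mathcal W(t)e^{Ct'^2}$.

Taking expectations proves the remaining claims, because mixtures of log-convex functions are log-convex. ∎

## C SHARP ASYMPTOTICS OF THE AUXILIARY PROBLEM

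Assume (A4). Let $\bar X$ be the observable of $\Theta(0,z,\xi,h)$, so that $\bar X=\Psi(\hat\beta)$ on $\mathcal G$. The auxiliary action is
$$\bar{\mathcal S}_{x,z}(\beta,\mu,\zeta)=\zeta(\Psi(\beta)-x)+K(\beta,\mu)+z\,\mu\cdot b(\beta).$$
Its quadratic part at $(\beta,\mu,\zeta,x,z)=(\beta_*,0,0,x_*,0)$ is
$$-(\mu-\zeta j)^\top J(\beta-\beta_*)+\tfrac12\mu^\top\Gamma\mu-\zeta(x-x_*)+z\,\mu\cdot b .\tag{15}$$
By Proposition 3.1 and (A4), the Hessian in $(\beta,\mu,\zeta)$ has a bounded inverse.

Let $|x-x_*|,|z|\le\delta_1$, where $\delta_1$ is a small constant. The implicit function theorem gives a critical point $(\beta_0,\mu_0,\zeta_0)$, smooth in $(x,z)$ and within $C\delta_1$ of $(\beta_*,0,0)$. Denote the critical value by $-\bar I(x,z)$. From (15),
$$\bar I(x,z)=\frac{(x-x_*-z\,j\cdot b)^2}{2\bar\sigma^2}+O(|x-x_*|^3+|z|^3).\tag{16}$$

**Proposition C.1.** *For $\delta_1$ small enough, there are functions $\bar a_k(x,z)$, bounded with all their derivatives, with the following property. For every $N$ and every interval $B$ with left endpoint $x$ and length in $[d^{-N-1},2d^{-N-1}]$,*
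$$\frac{\mathbb P(\bar X\in B)}{|B|}=\sqrt{\frac d{2\pi}}\,e^{-d\bar I(x,z)}\Big(\sum_{k<N}\frac{\bar a_k(x,z)}{d^k}+O(d^{-N})\Big).$$
*At the critical point, $\bar a_0=|\det\mathbb E_{\beta_0,\mu_0}\nabla F(\beta_0)|\,/\,|\det\nabla^2\bar{\mathcal S}_{x,z}|^{1/2}$.*

The proof occupies the rest of this appendix. A quantity is *negligible* if it is $O(d^{-k})e^{-d\bar I}$ for every $k$. For small $\delta_1$, $\mathbb P(\mathcal G^c)$ is negligible. We fix a smooth even $\chi_0:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$.

### C.1 Exponential Tilting

Fix a constant $\iota>0$ with $\iota\|\Gamma\|\le1$, and put $\mu(\beta)=\mu_0+\iota J(\beta-\beta_0)$. The function $\beta\mapsto\bar{\mathcal S}_{x,z}(\beta,\mu(\beta),\zeta_0)$ is stationary at $\beta_0$.

For $x=x_*$ and $z=0$, (15) shows that its Hessian at $\beta_*$ is at most $-\iota J^\top J$. Third derivatives are bounded. So, if $\mathcal B$ and $\delta_1$ are small enough, then $|\mu(\beta)|\le c_0/2$ and
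$$\bar{\mathcal S}_{x,z}(\beta,\mu(\beta),\zeta_0)\le-\bar I-c|\beta-\beta_0|^2\quad\text{on }\mathcal B.\tag{17}$$

For a random variable $Y\ge0$ define
$$\mathfrak m(Y)=\mathbb E\int_{\mathcal B}Y\,e^{d[\zeta_0(\Psi(\beta)-x)-\mu(\beta)\cdot F(\beta)]}\,\mathrm d\beta .$$
By (17),
$$\mathfrak m(Y)\le e^{-d\bar I}\int_{\mathcal B}e^{-cd|\beta-\beta_0|^2}\,\mathbb E_{\beta,\mu(\beta)}[Y]\,\mathrm d\beta .$$
On $\mathcal G$, the bracket in the definition of $\mathfrak m$ equals $\zeta_0(\bar X-x)+O(1/d)$ for $|\beta-\hat\beta|\le1/d$. Integrating over this ball gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,Ye^{d\zeta_0(\bar X-x)}\big]\le Cd^9\,\mathfrak m(Y).\tag{18}$$

Call $Y$ *tame* if it is bounded by a polynomial in the suprema of finitely many averages. Call an event *typical* if it requires finitely many given averages to be uniformly within $d^{-0.45}$ of their means under $\mathbb E_{\beta_0,\mu_0}$. For tame $Y$ and typical $\mathcal E$,
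$$\mathfrak m(Y)\le Ce^{-d\bar I},\qquad\mathfrak m(Y\mathbf 1_{\mathcal E^c})\text{ is negligible.}\tag{19}$$
The first bound follows from Lemma A.2(a). For the second, the Gaussian factor removes the region $|\beta-\beta_0|>d^{-0.48}$. In the remaining region the tilted means move by $O(d^{-0.48})$, and Lemma A.2(a) applies with arbitrarily high moments.

### C.2 High Frequencies

Let $Y_*=j\cdot T_d(\beta_*)$. Define the differential operator
$$\mathcal V=d\sum_i(\partial_{\xi_i}Y_*)\,\partial_{\xi_i}+\nabla_hY_*\cdot\nabla_h ,$$
where the $\xi_i$ are the standard normal variables of Section 3 and $\nabla_h$ is taken in $e^\perp$. This operator maps averages to averages. Gaussian integration by parts gives $\mathbb E[\mathcal V\psi]=d\,\mathbb E[W\psi]$, where
$$W=\sum_i(\xi_i\partial_{\xi_i}-\partial_{\xi_i}^2)Y_*+h\cdot\nabla_hY_*-\tfrac1d\Delta_hY_*$$
is a real average.

Put $a=(j_1,j_2,j_3,\varepsilon j_4)$. Lemma A.3 and the Gaussian Poincaré inequality, used in $\xi$ and in $h$, give
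$$\mathbb E\,\mathcal VY_*=\alpha\mathbb E(\partial_\xi\phi_a)^2+\mathbb E|\nabla_hY_*|^2\ge c|a|^2+\mathbb E|\nabla_hY_*|^2\ge c\bar\sigma^2 .$$

For a small constant $\eta_1$, define the smooth cutoff
$$\chi=\chi_0\Big(\eta_1^{-2}\big(\|T_d-T\|^2_{H^6(\mathcal B)}+\|\mathcal VT_d-\mathbb E\mathcal VT_d\|^2_{H^6(\mathcal B)}\big)\Big).$$
In dimension nine, $H^6$ embeds in $C^1$. So $\mathcal G$ holds on the support of $\chi$. On that support, for small $\eta_1$ and $\delta_1$, (11) gives
$$\mathcal V\bar X=\nabla\Psi(\hat\beta)^\top\nabla F(\hat\beta)^{-1}(\mathcal VT_d)(\hat\beta)=\mathbb E\,\mathcal VY_*+O(\eta_1+\delta_1)\ge c .$$
All iterated $\mathcal V$-derivatives of $\chi$, $W$ and $\bar X$ are tame there.

Let $\zeta=\zeta_0+i\omega$ with $\omega\ne0$. For $\psi$ supported in the support of $\chi$, integration by parts gives
$$\mathbb E\big[\psi e^{d\zeta\bar X}\big]=-\frac1d\,\mathbb E\Big[\mathcal V\Big(\frac\psi{\zeta\,\mathcal V\bar X-W}\Big)e^{d\zeta\bar X}\Big].$$
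The imaginary part of the denominator has modulus at least $c|\omega|$. Apply this identity $k$ times, starting from $\psi=\chi$, and use (18) and (19). The function
$$\mathcal M(\omega)=\mathbb E\big[\chi e^{d\zeta(\bar X-x)}\big]$$
then satisfies
$$|\mathcal M(\omega)|\le Cd^{9-k}\big(|\omega|^{-k}+|\omega|^{-2k}\big)e^{-d\bar I}.$$
By Fourier inversion, the measure $\mathbb E[\chi\mathbf 1\{\bar X\in\cdot\}]$ has a continuous density
$$\mathsf f(x)=\frac d{2\pi}\int\mathcal M(\omega)\,\mathrm d\omega .$$
The range $|\omega|\ge d^{-2/5}$ contributes negligibly to this integral.

Let $\mathcal E_k$ be the typical event for $T_d$, $\mathcal VT_d$ and their derivatives up to order $k+6$. Their tilted and untilted means differ by $O(|\mu_0|)$. Taking $\delta_1$ small compared with $\eta_1$, we have $\chi=1$ on $\mathcal E_k$. This uses only six derivatives, so $\delta_1$ does not depend on $k$. By (18) and (19), $\mathbb P(\bar X\in B,\ \chi\ne1)$ is negligible. It remains to expand $\mathsf f$.

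### C.3 Low Frequencies

Let $|\omega|\le2d^{-2/5}$. Introduce the kernel
$$\mathsf k(v)=\Big(\frac d{2\pi}\Big)^9\int_{\mathbb R^9}\chi_0(d^{1/3}|\eta|)\,e^{-id\eta\cdot v}\,\mathrm d\eta=d^6\,\mathsf k_0(d^{2/3}v).$$
Here $\mathsf k_0$ is a fixed Schwartz function with integral one, all of whose higher moments vanish. Put
$$\mathsf e(\beta)=\zeta(\Psi(\beta)-x)-\mu(\beta)\cdot F(\beta),\qquad \mathsf d(\beta)=\operatorname{sign}(\det J)\det\nabla F(\beta),$$
$$\mathcal I(\omega)=\int\chi_0(d^{2/5}|\beta-\beta_0|)\,e^{d\mathsf e(\beta)}\,\mathsf k(F(\beta))\,\mathsf d(\beta)\,\mathrm d\beta .$$
We claim that $\mathcal M(\omega)-\mathbb E\mathcal I(\omega)$ is negligible, uniformly in $\omega$.

By (18) and (19), the event $\mathcal E_k^c$ contributes negligibly to both terms. The critical point equations give
$$\mathbb E_{\beta_0,\mu_0}F(\beta_0)=0,\qquad\zeta_0\nabla\Psi(\beta_0)=\mathbb E_{\beta_0,\mu_0}[\nabla F(\beta_0)]^\top\mu_0 .$$
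On $\mathcal E_k$ it follows that $|\hat\beta-\beta_0|\le Cd^{-0.45}$, and that $|\nabla\mathsf e|\le Cd^{-2/5}$ on the domain of integration.

Where $|F(\beta)|>d^{-0.65}$, the kernel is smaller than any power of $1/d$. This region contributes negligibly by (19).

In the remaining region the cutoff equals one, and we change variables to $v=F(\beta)$. The Jacobian is $\mathsf d(\beta)$. On $|v|\le d^{-0.65}$ the exponent $d\,\mathsf e$ varies by $O(1)$. Its first derivatives in $v$ are $O(d^{3/5})$, and its higher ones, up to order $k$, are $O(d)$. Hence the derivatives of $e^{d\mathsf e}$ of order $k'\le k$ are $O(d^{3k'/5})|e^{d\mathsf e(\hat\beta)}|$.

Taylor's formula at $v=0$ and the vanishing moments of $\mathsf k$ now show that this region contributes
$$e^{d\zeta(\bar X-x)}\big(1+O(d^{-k/15})\big),$$
since $2/3-3/5=1/15$. By (18) and (19), the expectation of the error is $O(d^{9-k/15})e^{-d\bar I}$. As $k$ is arbitrary, the claim follows.

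### C.4 Stationary Phase

For complex $\mu$, let
$$\mathcal D(\beta,\mu)=\mathbb E\big[\mathsf d(\beta)e^{d\mu\cdot T_d(\beta)}\big]\big/\,\mathbb E\big[e^{d\mu\cdot T_d(\beta)}\big].$$
By Lemma A.2(b), the tilted joint cumulants of order $k$ of the entries of $\nabla F$ are $d^{1-k}$ times functions that are bounded with all their derivatives. The moment–cumulant formula writes $\mathcal D$ as a polynomial in $1/d$ and these functions. Its leading term is $\operatorname{sign}(\det J)\det\mathbb E_{\beta,\mu}\nabla F$.

Up to a negligible term, we have shown that
$$\mathsf f(x)=\Big(\frac d{2\pi}\Big)^{10}\int_{\mathbb R^{19}}\tilde\chi\;\mathcal D(\beta,\mu(\beta)+i\eta)\;e^{d\bar{\mathcal S}_{x,z}(\beta,\,\mu(\beta)+i\eta,\,\zeta_0+i\omega)}\,\mathrm d\beta\,\mathrm d\eta\,\mathrm d\omega,\tag{20}$$
where $\tilde\chi=\chi_0(d^{2/5}|\beta-\beta_0|)\,\chi_0(d^{1/3}|\eta|)\,\chi_0(d^{2/5}\omega)$.

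We use the following form of Hörmander (1990, Theorem 7.7.5).

> Let $\phi$ be a smooth complex function on a neighbourhood of a closed ball centred at $0\in\mathbb R^\nu$. Suppose $\operatorname{Re}\phi\le0$, $\phi(0)=0$, $\nabla\phi(0)=0$, $|\det\nabla^2\phi(0)|\ge c$, and $|\nabla\phi(y)|\ge c|y|$ on the ball. For smooth $\psi$ supported in the ball,
> $$\Big|\int\psi e^{d\phi}-\det\Big(\frac{-d\,\nabla^2\phi(0)}{2\pi}\Big)^{-1/2}\sum_{i<k}d^{-i}L_i\psi\Big|\le Cd^{-k}\|\psi\|_{C^{2k}} .$$
> Here $L_0\psi=\psi(0)$, and $L_i$ is an explicit differential operator of order $2i$ evaluated at $0$. Its coefficients are polynomials in $\nabla^2\phi(0)^{-1}$ and the derivatives of $\phi$ at $0$. The constant is uniform for $\phi$ bounded in $C^{3k+1}$.

Take for $\phi$ the phase in (20) plus $\bar I$, centred at $(\beta_0,0,0)$. Its real part is non-positive, by (17) and the inequality $\operatorname{Re}K(\beta,\mu+i\eta)\le K(\beta,\mu)$. Its Hessian is obtained from $\nabla^2\bar{\mathcal S}_{x,z}$ by a bounded triangular change of variables whose determinant has modulus one. The hypotheses therefore hold on a ball of constant radius.

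The amplitude has $C^{2k}$ norm $O(d^{4k/5})$, so the remainder in the theorem is $O(d^{-k/5})$. The cutoff equals one near the centre and does not affect the terms $L_i\psi$. Taking $k$ large and collecting powers of $1/d$ gives
$$\mathsf f(x)=\sqrt{\frac d{2\pi}}\,e^{-d\bar I}\Big(\sum_{k<N}\bar a_kd^{-k}+O(d^{-N})\Big).$$

The Hessian determinant is real, so the leading coefficient is the stated $\bar a_0$ times a fourth root of unity. Since $\mathsf f\ge0$ and $\bar a_0\ge c$, that root is $1$. The other coefficients may be replaced by their real parts. Finally, $d\bar I$ and the coefficients vary by $O(d^{-N})$ across $B$. Integrating over $B$ proves Proposition C.1. ∎

## D PROOF OF THE MAIN THEOREM

Write $\mathsf H\psi(t)=\mathbb E\psi(t+Z)$.

### D.1 A Backward Heat Estimate

**Lemma D.1.** *Let $t_0,\Omega\ge1$. Let $\Delta$ be measurable on $\mathbb R$, with $|\Delta(t)|\le C_1e^{t^2/8}$. Suppose that on $[-t_0,t_0]$ it agrees with an entire function bounded by $C_1e^{t^2/8+L_1t'^2}$ at all points $t+it'$ with $|t|\le t_0$. Then*
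$$|\Delta(0)|\le2\Omega e^{\Omega^2}\,\mathbb E|\mathsf H\Delta(Z)|+C(L_1)\,C_1\big(e^{-\Omega^2/(4L_1+1)}+e^{-t_0^2/8}\big).$$

*Proof.* Put $\Delta_1(t)=\Delta(t)e^{-t^2/4}$. A Gaussian integral gives
$$e^{i\nu t-t^2/4}=\mathsf H\big[\sqrt2\,e^{\nu^2+2i\nu t-t^2/2}\big].$$
Since $\mathsf H$ is symmetric, $|\int\Delta_1e^{i\nu t}\mathrm dt|\le2\sqrt\pi\,e^{\nu^2}\,\mathbb E|\mathsf H\Delta(Z)|$. Integrating over $|\nu|\le\Omega$ gives
$$\Big|\int\Delta_1(t)\frac{\sin\Omega t}{\pi t}\,\mathrm dt\Big|\le2\Omega e^{\Omega^2}\,\mathbb E|\mathsf H\Delta(Z)| .$$
The range $|t|>t_0$ contributes $O(C_1e^{-t_0^2/8})$ to the integral.

On $[-t_0,t_0]$, split the sine into its two exponentials. Move each one along a rectangle into the half-plane where it decays, up to height $2\Omega/(4L_1+1)$. The pole at zero contributes $\Delta(0)$. On the new contours the numerator is bounded by
$$C_1\exp\big(-t^2/8+(L_1+\tfrac14)t'^2-\Omega|t'|\big).$$
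The horizontal sides contribute $O(C_1e^{-\Omega^2/(4L_1+1)})$, and the vertical sides contribute $O(C_1e^{-t_0^2/8})$. ∎

### D.2 The Exponent

Let $N'$ be a large integer. Let $B$ be an interval with left endpoint $x$ and length in $[d^{-N'-1},2d^{-N'-1}]$. Put $\mathcal P(z)=\mathbb P(X_z\in B)/|B|$ and $\bar a=\sum_{k<N'}\bar a_kd^{-k}$.

Reduce $\delta_1$ so that Proposition B.1 and Lemma B.2 apply for $|z|\le\delta_1$, with negligible errors. Propositions B.1 and C.1 then give, for $|z|\le\delta_1$,
$$\mathbb E\,\mathcal P(z+Z/\sqrt d)=\sqrt{\frac d{2\pi}}\,e^{-d\bar I(x,z)}\big(\bar a(x,z)+O(d^{-N'})\big).\tag{21}$$

We first bound $\sigma$ from below. Take $x=x_*$ and $z=t/\sqrt d$ with $|t|\le1$. By (16), the right side of (21) is proportional to $e^{-\gamma_*t^2/2}(1+o(1))$, where $\gamma_*=(j\cdot b)^2/\bar\sigma^2$.

Let $\mathcal C(t)=e^{L_0t^2}\mathcal P(t/\sqrt d)$. Completing the square, the left side of (21) equals
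$$\frac{e^{-L_0t^2/(1+2L_0)}}{\sqrt{2\pi}}\int\mathcal C\Big(\frac t{1+2L_0}+v\Big)e^{-(1+2L_0)v^2/2}\,\mathrm dv .$$
At an exponentially small cost, we may restrict to $|v|\le\delta_1\sqrt d/2$ and replace the probability by $\mathcal P^\circ$. The integral is then log-convex in $t$, by Lemma B.2. Comparing $t=-1,0,1$ yields
$$\gamma_*\le\frac{2L_0}{1+2L_0}+o(1).$$
Hence $\sigma^2=\bar\sigma^2(1-\gamma_*)\ge c$.

Reduce $\delta_1$ once more, so that $-1/8\le\partial_z^2\bar I\le1-c$ throughout. Take $\delta$ small compared with $\delta_1$, and let $|x-x_*|\le\delta$. The equation $\partial_z\bar I(x,z)=z$ then has a unique solution $z_x$, and $z_x=O(\delta)$.

The action $\mathcal S_x$ is obtained from $\bar{\mathcal S}_{x,z}+z^2/2$ by eliminating $z$ at its critical value $-\mu\cdot b$. Its quadratic part is (15), with $z=0$ and with $\Gamma-bb^\top$ in place of $\Gamma$. As $\sigma^2\ge c$, the implicit function theorem gives the unique critical point and the stated properties of $I$.

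Eliminating $(\beta,\mu,\zeta)$ first instead, and putting $\gamma=\partial_z^2\bar I(x,z_x)$, gives
$$I(x)=\bar I(x,z_x)-\tfrac12z_x^2,\qquad\det\nabla^2\mathcal S_x=(1-\gamma)\det\nabla^2\bar{\mathcal S}_{x,z_x}.\tag{22}$$

### D.3 Removing the Added Scalar

Define
$$\mathcal Q(t)=\sqrt{2\pi/d}\;e^{dI(x)+\sqrt d\,z_xt}\,\mathcal P(t/\sqrt d),\qquad t_0=\delta_1\sqrt d/4 .$$
Our goal is to expand $\mathcal Q(0)$. Shifting the Gaussian variable by $\sqrt d\,z_x$, and using (21) and (22), we get for $|t|\le t_0$
$$\mathsf H\mathcal Q(t)=e^{-d[\bar I(x,z_x+t/\sqrt d)-\bar I(x,z_x)-z_xt/\sqrt d]}\big(\bar a(x,z_x+t/\sqrt d)+O(d^{-N'})\big).\tag{23}$$
In particular $\mathsf H\mathcal Q(t)\le Ce^{t^2/16}$ in this range.

**A priori bounds.** Define $\mathcal Q^\circ$ like $\mathcal Q$, with $\mathcal P^\circ(t)/|B|$ in place of $\mathcal P(t/\sqrt d)$. For small $\delta$, the difference $\mathcal Q-\mathcal Q^\circ$ is exponentially small on $|t|\le2t_0$.

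The function $e^{L_0t^2}\mathcal Q^\circ(t)$ is log-convex, so
$$\mathcal Q^\circ(t)\le\tfrac12e^{L_0v^2}\big(\mathcal Q^\circ(t+v)+\mathcal Q^\circ(t-v)\big).$$
Averaging over $|v|\le1$ gives $\mathcal Q^\circ(t)\le C\,\mathsf H\mathcal Q(t)+C$. With Lemma B.2, this yields
$$|\mathcal Q^\circ(t+it')|\le Ce^{t^2/8+L_0t'^2}\qquad(|t|\le t_0).$$
For real $|t|>t_0$ we use $\mathcal P\le d^{N'+1}$. Since $\delta$ is small compared with $\delta_1$,
$$\mathcal Q(t)\le Cd^{N'+1}e^{C\delta^2d+C\delta\sqrt d|t|}\le Ce^{t^2/8}.$$

**The approximate solution.** Taylor expansion of (23) gives, for $|t|\le\log d$,
$$\mathsf H\mathcal Q(t)=\mathcal R(t)+O\big(d^{1-N'}e^{t^2/16}\big),\qquad\mathcal R(t)=e^{-\gamma t^2/2}\sum_{k<2N'}d^{-k/2}\pi_k(t).$$
Each $\pi_k$ is a real polynomial with the parity of $k$, and does not depend on $N'$. Its coefficients are functions of $x$ that are bounded with all their derivatives. Also $\pi_0=\bar a_0(x,z_x)$.

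Since $\gamma\le1-c$, the expectation $\tilde{\mathcal Q}(t)=\mathbb E\,\mathcal R(t+iZ)$ converges. It equals $e^{-\gamma t^2/(2-2\gamma)}$ times a polynomial with bounded coefficients, and $\mathsf H\tilde{\mathcal Q}=\mathcal R$. To see this, compute both Gaussian integrals for $e^{-\gamma t^2/2+at}$ and differentiate in $a$. As $\gamma\ge-1/8$,
$$|\tilde{\mathcal Q}(t+it')|\le Ce^{t^2/8+L_1t'^2},$$
with a constant $L_1\ge L_0$ that does not depend on $N'$.

**Conclusion.** Let $\Delta=\mathcal Q^\circ-\tilde{\mathcal Q}$ on $[-t_0,t_0]$ and $\Delta=\mathcal Q-\tilde{\mathcal Q}$ elsewhere. It satisfies the hypotheses of Lemma D.1.

We have $|\mathsf H\Delta(t)|\le Cd^{1-N'}e^{t^2/16}$ for $|t|\le\log d$, and $|\mathsf H\Delta(t)|\le Ce^{t^2/6}$ everywhere. Hence $\mathbb E|\mathsf H\Delta(Z)|\le Cd^{1-N'}$. Lemma D.1, with $\Omega^2=\frac12N'\log d$, gives
$$|\Delta(0)|\le C\big(d^{2-N'/2}+d^{-N'/(8L_1+2)}\big).$$
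Given $N$, choose $N'\ge N$ so large that this is $O(d^{-N})$. The odd polynomials do not contribute to $\tilde{\mathcal Q}(0)$. Therefore
$$\mathcal Q(0)=\sum_{k<N}\frac{a_k(x)}{d^k}+O(d^{-N}),\qquad a_k(x)=\mathbb E\big[e^{\gamma Z^2/2}\pi_{2k}(iZ)\big].\tag{24}$$

In particular $a_0=\bar a_0(x,z_x)/\sqrt{1-\gamma}\ge c$. By (22) and $z_x=-\mu_x\cdot b(\beta_x)$, this is (6).

Since $X_0=X$, and since $dI$ and the $a_k$ vary by $O(d^{-N'})$ across $B$, equation (24) proves (5) for $B$. Every interval of length at least $d^{-N}$ is a disjoint union of such intervals. Summing over them proves Theorem 3.2. ∎

## E PROOFS FOR SECTION 4

### E.1 Proof of Proposition 4.1

The first four components of $T_d$ are independent of the last five. So $\bar\sigma^2$ is the sum of their two contributions. By Lemma A.3,
$$(j_1,j_2,j_3,\varepsilon j_4)=O(\bar\sigma).$$
Since $\hat P=O(\varepsilon)$ at $\beta_*$, we also have $j_4\hat P=O(\bar\sigma)$.

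The last five components of $T$ do not depend on $(m,q,V,P,A)$. Reading these five coordinates of $J^\top j=\nabla\Psi$ therefore gives
$$(j_5,j_6,pj_7,j_8,j_9)=(\partial_m\Psi,\partial_q\Psi,0,\partial_P\Psi,\partial_A\Psi)+O(\bar\sigma).$$
The contribution of $h$ to $\bar\sigma^2$ is $|l|^2+2\|Q\|_F^2/d$, with $l,Q$ as in (3) at $\mu=j$. Removing the projections $\Pi$ changes $Q$ by $O(1)$ in Frobenius norm. Since $p\ge c$ and $\|\Lambda\|\le C$, inequality (7) follows.

For the probit channel, $\mathbb Es\ge c$. Equation (1) gives
$$m=\hat m\,e^\top\Lambda^{-1}e,\qquad\hat m=\alpha\,\mathbb E[s]\,\mathbb Ef_V(r\xi-\varepsilon\sqrt P)+O(|m|).$$
The last expectation is bounded below by compactness. Hence $|m|\ge c$.

Put $\vartheta=m/\sqrt{(1+\tau^2)q}$ and $\varkappa=\varepsilon_g\sqrt{A/q}$. Then $E_{\rm adv}=2\,\mathbb P(Z_1\le\varkappa,\ Z_2>0)$, for standard normal variables with correlation $\vartheta$. Thus
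$$\partial_\vartheta E_{\rm adv}=-\frac{e^{-\varkappa^2/(2-2\vartheta^2)}}{\pi\sqrt{1-\vartheta^2}} .$$
As $1-\vartheta^2\ge r^2/q\ge c$, we obtain $|\partial_m\Psi|\ge c$ in each of the three listed cases.

The errors do not change when $w$ is multiplied by a positive number. Hence $m\partial_m\Psi+2q\partial_q\Psi+2A\partial_A\Psi=0$, and at $\beta_*$
$$\big|\mathbb E\,w_\beta^\top(\partial_q\Psi\,\mathrm{Id}+\partial_A\Psi\,U)w_\beta\big|=|q\partial_q\Psi+A\partial_A\Psi|\ge c .$$
So the matrix in (7) has operator norm at least $c$. In each listed case, all its eigenvalues have multiplicity at least $d/C_0$. The left side of (7) is therefore bounded below, and so is $\bar\sigma^2$ for large $d$. ∎

### E.2 Proof of Corollary 4.2

By (2), the probability outside the window is at most $Ce^{-c_\delta d}$. Choose $\delta'<\delta$ so that $I\le c_\delta/2$ on $|x-x_*|\le\delta'$.

For (i), apply (5) to $[x,x_*+\delta]$. On this interval $I'$ is bounded below. Integrate by parts $N$ times, using $e^{-dI}=-(dI')^{-1}\partial_xe^{-dI}$. The terms at the upper endpoint and the mass outside the window are exponentially smaller than the main term. The lower tail is treated in the same way.

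For (ii), substitute $x=x_*+\sigma t/\sqrt d$ in (5). Strong convexity of $I$ bounds the resulting integrand by $Ce^{-ct^2}$. Expand $I$ and the $a_k$ at $x_*$, noting that $a_0(x_*)=1/\sigma$. The integrand becomes $\Phi'(t)$ times a series in $d^{-1/2}$ with polynomial coefficients, with remainder $O(d^{-N/2})$ in $L^1$. Each term integrates to a multiple of $\Phi(t)$ plus a polynomial times $\Phi'(t)$. The total mass is one, so the multiples of $\Phi(t)$ add up to $1+O(d^{-N/2})$.

For (iii), partition the window into intervals of length about $d^{-N-2}$, and apply (5) with $N+2$ in place of $N$. Since $0\le X\le1$, the first two moments of $X-x_*$ equal the corresponding integrals of the approximate density, up to $O(d^{-N-2})$. Laplace's method at $x_*$ gives the stated expansions. ∎
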